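# DONSKER CLASSES AND RANDOM LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a countable class of square integrable functions with bounded means. We show that $\mathscr F$ is a Donsker class exactly when it is pregaussian and, for each $\alpha>0$, its trace on a sample of size $n$ differs by $o_P(n^{-1/2})$, in the empirical $l^1$ norm, from the image of $\mathscr F$ under a map that is $(1+\alpha)$-Lipschitz from the $L^2(P)$ distance to the empirical $l^2$ distance. A version for fixed $n$ holds for every countable class in $L^2(P)$. In general, the map in the characterization cannot be taken 1-Lipschitz, affine or nonrandom.

*AMS subject classifications.* Primary 60F17, 60B12; secondary 60G15, 46B09.
*Key words and phrases.* Empirical processes, Donsker classes, decomposition theorems, Lipschitz maps, Bernoulli processes.

**1. Introduction.** Building on Giné and Zinn (1984), Talagrand (1987a) characterized Donsker classes by the shape of their trace on a random sample. The idea is that, once a part that is small in $l^1$ is removed, the trace should resemble the class itself, viewed as a metric subspace of $L^2(P)$. His theorems express this resemblance through the size of what remains, which is placed in a suitable convex hull or is shown to have small entropy. The later decomposition theorems of Bednorz and Latała (2014) and of Bednorz and Martynek (2022), which are sharp up to constants at each sample size, are of the same nature. They bound the size of the set of regular parts, but do not say how the regular part of $f$ varies with $f$.

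We prove that the resemblance holds for every pair of functions at once: the regular part can be chosen so that no distance, however small, grows by more than a factor $1+\alpha$. We also obtain Lipschitz forms of the two later theorems. The proof passes by duality to a question on reversible Markov chains, a device used by Ball (1992) for the extension of Lipschitz maps. Its main new step is a chaining decomposition adapted to an arbitrary reversible chain (Lemma 13).

**2. Notation and results.** We refer to Talagrand (1987a) as T, and keep much of its notation. Let $(X_i)$ be independent with law $P$ on $(S,\mathscr S)$. Let $(\varepsilon_i)$ and $(g_i)$ be i.i.d. sequences of symmetric signs and of $N(0,1)$ variables, independent of $(X_i)$. Integration in these variables alone is written $E_\varepsilon$, $E_g$. The letter $K$ denotes a universal constant, and $K(\alpha)$ a constant depending only on $\alpha$. Both may change from line to line.

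Throughout, $\mathscr F$ is a nonempty *countable* class of square integrable functions, and $\|f\|$ is the $L^2(P)$ norm. We set $\mathscr F_\delta=\{f-f';\ f,f'\in\mathscr F,\ \|f-f'\|\le\delta\}$, and write $N(\lambda)$ for the least number of balls of radius $\lambda$, centered in $\mathscr F$, that cover $\mathscr F$. With $G$ the isonormal Gaussian process of $L^2(P)$, let

$$\gamma(\mathscr F)=E\sup_{f\in\mathscr F}G(f),\qquad b_n(\mathscr F)=E\sup_{f\in\mathscr F}\sum_{i\le n}\varepsilon_if(X_i),\qquad \bar b_n(\mathscr F)=E\sup_{f\in\mathscr F}\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|.$$

We say that $\mathscr F$ has bounded means if $\sup_{\mathscr F}|Pf|<\infty$. Such a class is pregaussian if and only if it is totally bounded and $\gamma(\mathscr F_\delta)\to0$ as $\delta\to0$.

For $y\in\mathbb R^n$ and $p=1,2$, let $M_{n,p}(y)=(n^{-1}\sum_{i\le n}|y_i|^p)^{1/p}$. The unit ball and the covering numbers of this norm are denoted $B_{n,p}$ and $N_{n,p}$. When a function is used as a vector of $\mathbb R^n$, its trace $(f(X_i))_{i\le n}$ is meant.

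Here are the earlier results with which ours should be compared. Set $l_1=1$ and $l_q=(\log q)^{-1/2}$ for $q\ge2$.

THEOREM A (T, Theorem 1). *A class $\mathscr F$ with bounded means is Donsker if and only if it is totally bounded and, for each $\alpha>0$, there is $\delta>0$ such that for large $n$, with probability at least $1-\alpha$,*

$$\mathscr F_\delta\subset\alpha n^{-1/2}B_{n,1}+\operatorname{conv}\{h_q;\ q\ge1\}\tag{1}$$

*for some sequence with $M_{n,2}(h_q)\le\min(K\delta,\alpha l_q)$. For each $n$, the functions $h_q$ and the convex combinations can be chosen before the sample is drawn.*

THEOREM B [Bednorz and Martynek (2022); Talagrand (2021), Theorem 6.8.3]. *Suppose $Pf=0$ on $\mathscr F$, and let $s_n=E\sup_{\mathscr F}|\sum_{i\le n}f(X_i)|$. Then $\mathscr F\subset\mathscr F_1+\mathscr F_2$, where*

$$n^{1/2}\gamma(\mathscr F_1)\le Ks_n,\qquad E\sup_{f\in\mathscr F_2}\sum_{i\le n}|f(X_i)|\le Ks_n.$$

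That theorem also controls $\mathscr F_1$ in the supremum norm, which we shall not need.

THEOREM C [Bednorz and Latała (2014)]. *For each bounded $T\subset\mathbb R^n$ there are sets $T_1,T_2$ with $T\subset T_1+T_2$ and*

$$E\sup_{t\in T_1}\sum_{i\le n}g_it_i+\sup_{t\in T_2}\sum_{i\le n}|t_i|\le KE\sup_{t\in T}\sum_{i\le n}\varepsilon_it_i.$$

New proofs of Theorem C have been given by Liu and Zadik (2026) and by Bednorz, Martynek and Meller (2026). Decompositions of traces under tail assumptions are studied by Mendelson (2010).

Call a map $\Phi=(\Phi_i)_{i\le n}:\mathscr F\to\mathbb R^n$ *$L$-Lipschitz* if

$$M_{n,2}(\Phi(f)-\Phi(f'))\le L\|f-f'\|\qquad\text{for all }f,f'\in\mathscr F.$$

Its error and its Gaussian mean are

$$e(\Phi)=\sup_{f\in\mathscr F}\sum_{i\le n}|f(X_i)-\Phi_i(f)|,\qquad g(\Phi)=E_g\sup_{f\in\mathscr F}\sum_{i\le n}g_i\Phi_i(f).$$

For a given sample, we take infima over all $L$-Lipschitz maps and define

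$$\Delta_n(\mathscr F,L)=\inf e(\Phi),\qquad D_n(\mathscr F,L)=\inf\,(e(\Phi)+g(\Phi)).$$

These quantities are measurable and the infima are attained (Lemma 7).

THEOREM 1. *For a class $\mathscr F$ with bounded means, the three conditions below are equivalent.*

(I) *$\mathscr F$ is a Donsker class.*

(II) *$\mathscr F$ is pregaussian, and for each $\alpha>0$ there is $L<\infty$ such that*

$$\liminf_n\Pr\{\Delta_n(\mathscr F,L)\le\alpha n^{1/2}\}\ge1-\alpha.$$

(III) *$\mathscr F$ is pregaussian, and for each $\alpha>0$,*

$$\lim_n n^{-1/2}E\Delta_n(\mathscr F,1+\alpha)=0.$$

Thus for a Donsker class, with probability tending to one, there is a map $\Phi$ such that for all $f,f'\in\mathscr F$,

$$M_{n,1}(f-\Phi(f))\le\alpha n^{-1/2},\qquad M_{n,2}(\Phi(f)-\Phi(f'))\le(1+\alpha)\|f-f'\|.\tag{2}$$

This one map accounts for both descriptions in T. First, the set $\{\Phi(f)-\Phi(f');\ \|f-f'\|\le\delta\}$ lies in $(1+\alpha)\delta B_{n,2}$, and its Gaussian mean is small by Lemma 6. The convex hull theorem of Talagrand (1987b) then yields an inclusion of the form (1). Second, $\mathscr F\subset\alpha n^{-1/2}B_{n,1}+\Phi(\mathscr F)$, with

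$$N_{n,2}((1+\alpha)\lambda,\Phi(\mathscr F))\le N(\lambda)\qquad\text{for all }\lambda>0.$$

Theorem 2 of T transfers convergence of the entropy integral from $\mathscr F$ to the regular part. Here the covering numbers themselves are transferred, at all scales, with no entropy assumption.

Theorem 1 rests on the following estimate, which does not require $\mathscr F$ to be pregaussian.

THEOREM 2. *For every $\mathscr F$, every $n$ and every $\alpha>0$,*

$$(2/\pi)^{1/2}\,b_n(\mathscr F)\le ED_n(\mathscr F,1+\alpha)\le K(\alpha)\,b_n(\mathscr F).$$

The same argument shows that the decomposition in Theorem C can be made Lipschitz.

THEOREM 3. *For each nonempty bounded $T\subset\mathbb R^n$ and each $\alpha>0$, there is a map $\Phi:T\to\mathbb R^n$, $(1+\alpha)$-Lipschitz for the Euclidean distance, such that*

$$E\sup_{t\in T}\sum_{i\le n}g_i\Phi_i(t)+\sup_{t\in T}\sum_{i\le n}|t_i-\Phi_i(t)|\le K(\alpha)E\sup_{t\in T}\sum_{i\le n}\varepsilon_it_i.$$

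The proofs occupy Section 3, and use Theorems B and C as input. We have not optimized $K(\alpha)$, and we do not know whether Theorems 2 and 3 remain true for $\alpha=0$. Section 4 shows that condition (III) does not. It also shows that the map in (2) cannot in general be affine or, in contrast with Theorem A, be chosen before the sample, even if any fixed Lipschitz constant is allowed.

**3. Proof of Theorems 1, 2 and 3.** We begin with some classical facts. The first is contained in Lemmas 6 and 7 of T, and goes back to Giné and Zinn (1984).

LEMMA 4. *Let $\mathscr F$ have bounded means.*

(a) *If $\mathscr F$ is Donsker, it is pregaussian and $\lim_{\delta\to0}\limsup_nn^{-1/2}\bar b_n(\mathscr F_\delta)=0$.*

(b) *$\mathscr F$ is Donsker if it is totally bounded and, for each $\eta>0$,*

$$\lim_{\delta\to0}\limsup_n\Pr\Big\{\sup_{f\in\mathscr F_\delta}\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|\ge\eta n^{1/2}\Big\}=0.$$

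Next is the majorizing measure theorem of Talagrand (1987b), in a form found in Chapter 2 of Talagrand (2021).

LEMMA 5. *Let $T$ be a finite subset of a Hilbert space with isonormal process $G$. There are sets $T_r\subset T$, with $\operatorname{card}T_r\le2^{2^r}$, such that for all $y\in T$,*

$$\sum_{r\ge0}2^{r/2}d(y,T_r)\le KE\max_{z\in T}G(z).$$

We also need a well-known comparison of moduli of continuity.

LEMMA 6. *Let $\mathscr F$ be pregaussian with bounded means, and set $\psi(\delta)=\gamma(\mathscr F_\delta)+\delta(\log N(\delta))^{1/2}$. Then $\psi(\delta)\to0$ as $\delta\to0$. If $(\xi_f)$ is a centered Gaussian process with $E(\xi_f-\xi_{f'})^2\le\|f-f'\|^2$, then*

$$E\sup_{\|f-f'\|\le\delta}|\xi_f-\xi_{f'}|\le K\psi(\delta).$$

PROOF. Sudakov's minoration, applied in each ball of radius $\eta$, gives

$$\delta(\log N(\delta))^{1/2}\le\delta(\log N(\eta))^{1/2}+K\gamma(\mathscr F_\eta).$$

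Letting $\delta\to0$ and then $\eta\to0$ proves the first claim.

Let $(f_j)$ be a $\delta$-net of size $N(\delta)$, and let $\zeta_j=\sup\{|\xi_f-\xi_{f_j}|;\ \|f-f_j\|\le\delta\}$. The Sudakov–Fernique inequality gives $E\zeta_j\le2\gamma(\mathscr F_\delta)$, so $E\max_j\zeta_j\le K\psi(\delta)$ by Gaussian concentration. The supremum to be estimated is at most

$$2\max_j\zeta_j+\max\{|\xi_{f_j}-\xi_{f_k}|;\ \|f_j-f_k\|\le3\delta\},$$

and the last maximum has mean at most $K\delta(\log N(\delta))^{1/2}$. □

LEMMA 7. *The infima defining $\Delta_n$ and $D_n$ are attained and measurable. If finite classes $\mathscr F^k$ increase to $\mathscr F$, then $D_n(\mathscr F^k,L)$ increases to $D_n(\mathscr F,L)$, and likewise for $\Delta_n$.*

PROOF. For a finite class we minimize a continuous coercive function on a nonempty closed set. The minimum is a Lipschitz function of the array $(f(X_i))$, hence measurable. It increases with the class, since maps can be restricted.

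If the minima for $\mathscr F^k$ are unbounded, the infimum for $\mathscr F$ is infinite. Otherwise the minimizers are bounded at each $f$, and a subsequence converges pointwise to an $L$-Lipschitz map on $\mathscr F$. On each $\mathscr F^j$, the objective at this map is at most the limit of the minima. We conclude by monotone convergence. □

Theorems 2 and 3 will follow from a single statement, in which the $X_i$ need not have the same law. Let

$$\rho_n(\mathscr F)=\inf\Big\{n^{1/2}\gamma(\mathscr F_1)+n\sup_{f\in\mathscr F_2}P|f|;\ \mathscr F\subset\mathscr F_1+\mathscr F_2\Big\}.$$

PROPOSITION 8. *Let $X_1,\dots,X_n$ be independent, and let $P$ be the average of their laws. For each $\alpha>0$,*

$$ED_n(\mathscr F,1+\alpha)\le8b_n(\mathscr F)+K(\alpha)\rho_n(\mathscr F).$$

In Lemmas 9 to 14 we work in this setting, with $S$ finite and every point of positive mass. We set $\nu=nP$.

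Let $(\Omega,\pi)$ be a finite probability space, with integral $\mathbf E$. Null points of such spaces are always discarded. A *field* is a map $Y:\Omega\to\mathbb R^S$, which we also regard as a function on $\Omega\times S$. For fields, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the measure $\pi\otimes\nu$. We write $H(Y)$ for the Shannon entropy of the random vector $\omega\mapsto Y(\omega)$.

We use four centered random linear forms on $\mathbb R^S$. They are the isonormal process $\Lambda_G$ of $L^2(\nu)$, and

$$\Lambda_\varepsilon(y)=\sum_{i\le n}\varepsilon_iy(X_i),\qquad\Lambda_g(y)=\sum_{i\le n}g_iy(X_i),\qquad\Lambda_0(y)=\sum_{i\le n}y(X_i)-\nu(y).$$

To each such form $\Lambda$ we associate

$$w(Y)=\inf_{h:\Omega\to\mathbb R}\Big\{\mathbf Eh+E\max_{\omega\in\Omega}\big(\Lambda(Y(\omega))-h(\omega)\big)\Big\},$$

written $w_G,w_\varepsilon,w_g,w_0$ respectively. This is the dual form of Fernique's functional, the largest value of $E\Lambda(Y)$ over all couplings; see Liu and Zadik (2026) for its history. We use only the definition above.

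LEMMA 9. (a) *The functional $w$ is finite, nonnegative, positively homogeneous and subadditive, hence continuous. If $R$ is a Markov kernel from $(\Omega,\pi)$ to $(\Omega',\pi')$ with $\pi R=\pi'$, and $Y$ is a field on $\Omega'$, then $w(RY)\le w(Y)$.*

(b) *We have $w(Y)\le\|Y\|_2^2/t+tH(Y)$. For $w_G$ this holds for all $t>0$. For the other three functionals it holds for $t>0$ with $t\ge\|Y\|_\infty$.*

PROOF. (a) A maximum dominates an average, so $w\ge0$. The other assertions follow by taking $h=0$, by scaling or adding the functions $h$, and by replacing $h$ with $Rh$.

(b) Each value $y$ of $Y$ satisfies $E\exp(\Lambda(y)/t)\le\exp(\nu(y^2)/t^2)$. This is clear for $\Lambda_G$. For the other forms, use independence and the inequalities $\cosh u\le e^{u^2/2}\le1+u^2$ and $e^u\le1+u+u^2$, valid for $|u|\le1$.

Set $p(y)=\pi(Y=y)$ and $h=\nu(Y^2)/t-t\log p(Y)$. Then $\mathbf Eh=\|Y\|_2^2/t+tH(Y)$, and by Jensen's inequality,

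$$E\max_\omega\big(\Lambda(Y(\omega))-h(\omega)\big)\le t\log\sum_yp(y)E\exp\big(\Lambda(y)/t-\nu(y^2)/t^2\big)\le0.\qquad\square$$

Suppose that $\Omega$ carries a map $x=(x_i):\Omega\to S^n$ distributed as $(X_1,\dots,X_n)$. The *trace* of a field is then

$$Y^\circ(\omega)=\big(Y(\omega)(x_i(\omega))\big)_{i\le n}.$$

Norms and inner products of traces refer to the product of $\pi$ and the counting measure. No independence between $Y$ and $x$ is assumed. Part (b) of the next lemma is the symmetrization and contraction argument of Giné and Zinn, by which the $l^1$ part is also controlled in T.

LEMMA 10. (a) *If $\|Y\|_\infty\le t$, then $|\mathbf E\sum_iY_i^\circ-\mathbf E\nu(Y)|\le\|Y\|_2^2/t+tH(Y)$.*

(b) *For every field, $\|Y^\circ\|_1\le\|Y\|_1+2w_\varepsilon(Y)$.*

PROOF. Since $x$ has the law of the sample, $\mathbf E\sum_iY_i^\circ-\mathbf E\nu(Y)\le w_0(Y)$. Applying this to $\pm Y$, with Lemma 9(b), gives (a). Applying it to $|Y|$ reduces (b) to the inequality $w_0(|Y|)\le2w_\varepsilon(Y)$.

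For any $h$, symmetrization gives

$$E\max_\omega\big(\Lambda_0(|Y(\omega)|)-2h(\omega)\big)\le2E\max_\omega\big(\Lambda_\varepsilon(|Y(\omega)|)-h(\omega)\big).$$

The absolute values on the right can be removed one coordinate at a time. Indeed, for real functions $u,c$ on $\Omega$,

$$2E_\varepsilon\max(\varepsilon|u|+c)\le\max_{\omega,\omega'}\big(|u(\omega)-u(\omega')|+c(\omega)+c(\omega')\big)=2E_\varepsilon\max(\varepsilon u+c).\qquad\square$$

We now define the size of a field, its complexity, and the cost of approximating it at scale $t$:

$$\rho(Y)=\inf\{w_G(Y_1)+\|Y_2\|_1;\ Y=Y_1+Y_2\},$$

$$C(Y)=\min_z\{H(z)+(\pi\otimes\nu)(Y\ne z)\},\qquad\kappa(t,Y)=\min_y\{\|Y-y\|_2^2/t+tC(y)\}.$$

Here $y$ and $z$ range over fields. The last minimum exists because it reduces to finitely many least squares problems, one for each partition of $\Omega$ and each exceptional subset of $\Omega\times S$.

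The functional $\rho$ is a seminorm, and it does not increase under the kernels of Lemma 9(a). The functional $C$ is subadditive, is unchanged by nonzero scalar factors, and is at most $\log\operatorname{card}\Omega$. In particular, $\kappa(t,Y)\le\|Y\|_2^2/t$ and

$$\kappa(t,Y_1\pm Y_2\pm Y_3\pm y)\le3\sum_{j\le3}\kappa(t,Y_j)+tC(y).\tag{3}$$

The next lemma is a variant of the rate–distortion forms of chaining in Liu and Zadik (2026). We derive the version we need from Lemma 5.

LEMMA 11. *Let $t>0$ and $t_k=2^{-k}t$. Then $\sum_{k\ge0}\kappa(t_k,Y)\le K(\rho(Y)+t)$.*

PROOF. By (3), it is enough to bound the sum by $K\|Y\|_1$ and, separately, by $K(w_G(Y)+t)$.

For the first bound, take $y=Y1_{\{|Y|>t_k\}}$ and $z=0$. This gives $\kappa(t_k,Y)\le\int\min(Y^2/t_k,t_k)\,d(\pi\otimes\nu)$, and $\sum_k\min(u^2/t_k,t_k)\le4|u|$ for every real $u$.

For the second bound, choose $h$ within $t$ of the infimum defining $w_G(Y)$. Adding a constant to $h$, we can assume that $E\max(\Lambda_G(Y)-h)=0$. Then $h\ge0$, and the positive integer $l=\lfloor h/t\rfloor+1$ satisfies $t\,\mathbf El\le w_G(Y)+2t$.

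For an integer $j\ge1$, let $T_j=\{Y(\omega);\ h(\omega)\le jt\}$. If this set is not empty, then $E\max_{T_j}\Lambda_G\le jt$, and Lemma 5 provides subsets $T_{j,r}$. Set $d_r(\omega)=d(Y(\omega),T_{l(\omega),r})$, the distance being that of $L^2(\nu)$. Then $\sum_r2^{r/2}d_r\le Klt$.

Let $r_k(\omega)$ be the least $r$ with $d_r(\omega)\le2^{r/2}t_k$, and let $y_k(\omega)$ be a point of $T_{l(\omega),r_k(\omega)}$ nearest to $Y(\omega)$. Give each triple $(j,r,y)$ with $y\in T_{j,r}$ the weight $2^{-j-r-1-2^r}$. These weights have sum at most 1, so $H(y_k)\le\mathbf E(l+2\cdot2^{r_k})$. Hence

$$\kappa(t_k,Y)\le t_k\,\mathbf E(l+3\cdot2^{r_k}).$$

If $r_k=r\ge1$, then $t_k<2^{-(r-1)/2}d_{r-1}$. Summing first over the $k$ for which $r_k$ takes a given value, we get

$$\sum_kt_k2^{r_k}\le2t+4\sum_{r\ge0}2^{r/2}d_r\le Klt.$$

Since also $\sum_kt_kl=2lt$, integration completes the proof. □

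LEMMA 12. *Let $R$ be a Markov operator that is symmetric on $L^2(\pi)$. For each field $y$ and each $t>0$,*

$$\rho(y-Ry)\le4\langle y,y-Ry\rangle/t+6tC(y).$$

PROOF. Let $z$ attain $C(y)$, and set $p=(\pi\otimes\nu)(y\ne z)$. On $\Omega^2$, with the law $\pi(\omega)R(\omega,\omega')$, consider the fields

$$V=y(\omega)-y(\omega'),\qquad V_0=z(\omega)-z(\omega'),\qquad V_1=V_01_{\{|V_0|\le t\}}.$$

We have $\|V\|_2^2=2\langle y,y-Ry\rangle$ and $H(V_1)\le2H(z)$. The set $\{V\ne V_0\}$ has measure at most $2p$. Off this set, $|V_1|\le|V|$ and $|V-V_1|\le V^2/t$. On it, $|V_1|\le t$ and $|V-V_1|\le V^2/t+2t$. Lemma 9(b) therefore gives

$$\rho(V)\le\|V_1\|_2^2/t+tH(V_1)+\|V-V_1\|_1\le2\|V\|_2^2/t+2tH(z)+6tp.$$

Finally, $y-Ry$ is the conditional expectation of $V$ given $\omega$, so $\rho(y-Ry)\le\rho(V)$. □

Now let symmetric weights $c(\omega,\omega')\ge0$ be given, and set

$$\mathscr Lu(\omega)=\frac1{\pi(\omega)}\sum_{\omega'}c(\omega,\omega')(u(\omega)-u(\omega')),\qquad\mathscr E(u,v)=\langle u,\mathscr Lv\rangle,\qquad\mathscr E(u)=\mathscr E(u,u).$$

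We apply these definitions both to fields and to traces. In either case,

$$\mathscr E(u)=\tfrac12\sum_{\omega,\omega'}c(\omega,\omega')|u(\omega)-u(\omega')|^2,$$

where $|\cdot|$ is the norm of $L^2(\nu)$ or the Euclidean norm of $\mathbb R^n$. The operator $\mathscr L$ is symmetric and nonnegative, and its resolvents $(I+\tau\mathscr L)^{-1}$ are commuting symmetric Markov operators.

The following lemma is the heart of the proof. Ordinary chaining produces links of small complexity, but they may have large energy. Smoothing a link reduces its energy and leaves an error, which must be chained in turn. We keep these errors from accumulating by choosing, at each stage, the cheapest of $s$ consecutive scales.

LEMMA 13. *Let $Z$ be a field, and let $t>0$ satisfy $t\ge\|Z\|_2$. There are numbers $\tau_m>0$ with $\tau_{m+1}\le\tau_m/2$, and fields $y_m$, $m\ge0$, such that, with $R_m=(I+\tau_m\mathscr L)^{-1}$,*

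$$Z=\sum_mR_my_m,\qquad\sum_m\big(\|y_m\|_2^2/\tau_m+\tau_mC(y_m)\big)\le K(\mathscr E(Z)+\rho(Z)+t).$$

PROOF. Let $s\ge1$ be a universal integer, to be fixed below. Set $t_k=2^{-k}t$, $I_m=\{ms,\dots,ms+s-1\}$ and $Z_0=Z$. Given $Z_m$, choose $\tau_m$ among the numbers $t_k$, $k\in I_m$, so as to minimize $\kappa(t_k,Z_m)$. Let $y_m$ attain $\kappa(\tau_m,Z_m)$, and set

$$Z_{m+1}=Z_m-R_my_m=(I-R_m)Z_m+R_m(Z_m-y_m),$$

$$a_m=\kappa(\tau_m,Z_m),\qquad d_m=a_m+\langle Z_m,(I-R_m)Z_m\rangle/\tau_m.$$

Since $a_m\le\tau_m\log\operatorname{card}\Omega$, the sum $a=\sum a_m$ is finite.

We first follow the energy. On the eigenspace of $\mathscr L$ with eigenvalue $\lambda$, the operator $R_m$ is multiplication by $r=(1+\tau_m\lambda)^{-1}$, and $\lambda r=(1-r)/\tau_m$. For vectors $u,v$ of that space, convexity gives

$$|(1-r)u+rv|^2\le(1-r)|u|^2+r|v|^2,$$

$$\lambda|(1-r)u+rv|^2\le\lambda|u|^2-(1-r)|u|^2/\tau_m+|v|^2/\tau_m.$$

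Take for $u,v$ the components of $Z_m$ and $Z_m-y_m$, and sum over the eigenspaces. Since $\|Z_m-y_m\|_2^2\le\tau_ma_m$, we obtain

$$\|Z_{m+1}\|_2^2\le\tau_md_m,\qquad\mathscr E(Z_{m+1})\le\mathscr E(Z_m)-d_m+2a_m.\tag{4}$$

Consequently,

$$d:=\sum_md_m\le\mathscr E(Z)+2a.\tag{5}$$

In particular $Z_m\to0$, so that $Z=\sum R_my_m$.

We turn to the smoothing errors $V_m=(I-R_m)y_m$. Since $0\le I-R_m\le I$,

$$\|V_m\|_2^2\le\langle y_m,(I-R_m)y_m\rangle\le2\langle Z_m,(I-R_m)Z_m\rangle+2\|Z_m-y_m\|_2^2\le2\tau_md_m.\tag{6}$$

Lemma 12 then gives $\rho(V_m)\le8d_m+6a_m\le14d_m$. So the field $Y=Z+\sum_mV_m$ satisfies $\rho(Y)\le\rho(Z)+14d$. With $W_m=\sum_{l>m}V_l$, we have

$$Z_m=Y-V_m-W_m-\sum_{l<m}y_l.$$

By the choice of $\tau_m$ and by (3),

$$sa_m\le\sum_{k\in I_m}\Big(3\kappa(t_k,Y)+3\kappa(t_k,V_m)+3\|W_m\|_2^2/t_k+t_k\sum_{l<m}C(y_l)\Big).\tag{7}$$

We sum (7) over $m$ and estimate the four terms. By Lemma 11, the first contributes at most $K(\rho(Y)+t)$. By the same lemma, started at the scale $t_{ms}$, the second contributes at most

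$$K\sum_m(\rho(V_m)+t_{ms})\le K(d+t).$$

For the third, we have $\sum_{k\in I_m}1/t_k\le1/\tau_{m+1}$, while (6) gives

$$\tau_{m+1}^{-1/2}\|W_m\|_2\le\sum_{l>m}2^{-(l-m-1)/2}(2d_l)^{1/2}.$$

By Young's convolution inequality, this term contributes at most $Kd$. For the fourth, we have $\sum_{k\in I_m}t_k\le\tau_{m-1}$ when $m\ge1$, so its contribution is at most $2\sum_l\tau_lC(y_l)\le2a$.

Together with (5), these bounds show that

$$sa\le K_1(\mathscr E(Z)+\rho(Z)+t+a),$$

where $K_1$ does not depend on $s$. We fix $s\ge2K_1$. As $a$ is finite, it follows that $a\le\mathscr E(Z)+\rho(Z)+t$, and (5) gives a similar bound for $d$.

It remains to note that $\tau_mC(y_m)\le a_m$ and $\|y_m\|_2^2/\tau_m\le2\|Z_m\|_2^2/\tau_m+2a_m$. Here $\|Z_0\|_2^2/\tau_0\le2^st$, and (4) gives $\|Z_m\|_2^2/\tau_m\le4^sd_{m-1}$ for $m\ge1$. □

With $\tau_m$ and $R_m$ as in Lemma 13, we set $A(u)=\sum_m\|u_m\|_2^2/\tau_m$ for a sequence $u=(u_m)$ of fields or of traces.

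LEMMA 14. *For each integer $q\ge0$,*

$$\sum_{|m-l|\ge q}|\mathscr E(R_mu_m,R_lv_l)|\le7\cdot2^{-q/2}(A(u)A(v))^{1/2}.$$

PROOF. The operator $\mathscr LR_mR_l$ has norm at most $1/\max(\tau_m,\tau_l)\le2^{-|m-l|/2}(\tau_m\tau_l)^{-1/2}$. Apply the Cauchy–Schwarz inequality for each value of $m-l$, and sum. □

PROOF OF PROPOSITION 8. Write $L=1+\alpha$.

*Step 1. Reduction to a finite space.* By Lemma 7 we can assume that $\mathscr F$ is finite. Let $U$ be the conditional expectation, under $P$, on a finite partition. It contracts the $L^2$ norm, so

$$ED_n(\mathscr F,L)\le ED_n(U\mathscr F,L)+\eta,\qquad b_n(U\mathscr F)\le b_n(\mathscr F)+\eta,$$

where $\eta=n\sum_{f\in\mathscr F}P|f-Uf|$ can be made arbitrarily small. Also $\rho_n(U\mathscr F)\le\rho_n(\mathscr F)$, by the Sudakov–Fernique inequality and because $U$ contracts the $L^1$ norm. We may therefore assume that $S$ is finite, with every point of positive mass.

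Fix $\sigma>\rho_n(\mathscr F)$. Write each $f$ as $f_1+f_2$, with $n^{1/2}\gamma(\{f_1;\ f\in\mathscr F\})+\max_f\nu|f_2|\le\sigma$. Translation of $\mathscr F$ changes none of the quantities in the proposition, so we can assume that some $f_1$ is zero. Then $\nu(f_1^2)\le K\sigma^2$ for all $f$.

*Step 2. Duality.* Fix a value $x$ of the sample. Consider the problem of minimizing

$$J(\Phi,h)=E_g\max_f\Big(\sum_ig_i\Phi_i(f)-h(f)\Big)$$

over $L$-Lipschitz maps $\Phi$ and functions $h$ such that $h(f)+\sum_i|f(x_i)-\Phi_i(f)|\le0$ for all $f$. For such a pair, $J\ge g(\Phi)$ and $J\ge\max_f(-h(f))\ge e(\Phi)$. So the infimum is at least $D_n(\mathscr F,L)/2$.

The problem is convex and, taking $\Phi=0$ and $h$ very negative, strictly feasible. By Lagrange duality there are multipliers $\mu_x(f)\ge0$ and $c_x(f,f')=c_x(f',f)\ge0$ such that

$$J(\Phi,h)+\sum_f\mu_x(f)\Big(h(f)+\sum_i|f(x_i)-\Phi_i(f)|\Big)+\frac12\sum_{f,f'}c_x(f,f')\Big(|\Phi(f)-\Phi(f')|^2-L^2\nu((f-f')^2)\Big)\tag{8}$$

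is at least $D_n(\mathscr F,L)/2$ for *all* pairs $(\Phi,h)$. Adding constants to $h$ shows that $\mu_x$ is a probability. If instead $\mu_x$ is uniform and $c_x=0$, the expression (8) is nonnegative. Averaging the two choices, we can assume that every $\mu_x(f)$ is positive and that (8) is always at least $D_n(\mathscr F,L)/4$.

Let $\Omega$ be the set of pairs $(x,f)$, with $\pi(x,f)=\Pr(X=x)\mu_x(f)$. Give the pair of points $(x,f),(x,f')$ the weight $\Pr(X=x)c_x(f,f')$, and give weight zero to pairs with different samples. The operator $\mathscr L$ and its resolvents do not move $x$, so they commute with taking traces.

Let $Z(x,f)=f$. Given a field $Y$ and a function $h$ on $\Omega$, apply (8) to $Y^\circ(x,\cdot)$ and $h(x,\cdot)$. Integrating in $x$ and optimizing in $h$, we get

$$\tfrac14ED_n(\mathscr F,L)\le w_g(Y)+\|(Z-Y)^\circ\|_1+\mathscr E(Y^\circ)-L^2\mathscr E(Z).\tag{9}$$

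It remains to construct one suitable field $Y$.

*Step 3. Decomposition.* Let $Z'=\max(-\sigma,\min(Z,\sigma))$. Then $\mathscr E(Z')\le\mathscr E(Z)$. At the point $(x,f)$ we have

$$Z'^2\le2f_1^2+2\sigma|f_2|,\qquad|Z-Z'|\le f_1^2/\sigma+|f_2|.$$

Since $\rho(Z)\le\sigma$, each of $\|Z'\|_2$, $\|Z-Z'\|_1$ and $\rho(Z')$ is at most $K\sigma$.

Let $0<\theta<1$ and $\beta\ge1$ be parameters. Apply Lemma 13 to $Z'/\beta$, with $t=K\sigma/\beta$, and multiply the resulting fields by $\beta$. This gives $Z'=\sum R_my_m$, where $A=A(y)$ and $B=\sum\tau_mC(y_m)$ satisfy

$$A+\beta^2B\le K(\mathscr E(Z)+\beta\sigma).\tag{10}$$

Call a quantity *negligible* if it is at most $K\theta A+K(\theta)B$, with constants that do not depend on $\beta$. Let $q\ge1$ be the least integer with $2^{-q/2}\le\theta$, and set $M=q/\theta$.

*Step 4. Truncation.* For $\lambda>0$, write $y_m=u_m+v_m+p_m$, where

$$u_m=y_m1_{\{|y_m|\le\lambda\tau_m\}},\qquad p_m=y_m1_{\{|y_m|>M\lambda\tau_m\}}.$$

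As $\lambda$ runs through $M^j$, $1\le j\le\lceil\theta^{-2}\rceil$, the corresponding fields $v_m$ have disjoint supports for each $m$. We can therefore fix one of these values with $A(v)\le\theta^2A$. Note that $1/\theta\le\lambda\le K(\theta)$.

Let $U,V,W$ be the sums of the $R_mu_m$, the $R_mv_m$ and the $R_mp_m$, respectively. Lemma 14 gives $|\mathscr E(U,V)|\le7\theta A$. Since $\mathscr LR_m=(I-R_m)/\tau_m$, we have $\|\mathscr LR_mu_m\|_\infty\le2\lambda$, and so

$$|\mathscr E(R_mu_m,R_lp_l)|\le2\lambda\|p_l\|_1\le\frac{2\|y_l\|_2^2}{M\tau_l}.$$

We use this when $|m-l|<q$, and Lemma 14 otherwise. This gives $|\mathscr E(U,W)|\le4qA/M+7\theta A=11\theta A$. As $\mathscr E(Z')\ge\mathscr E(U)+2\mathscr E(U,V+W)$, we conclude that

$$\mathscr E(U)\le\mathscr E(Z)+36\theta A.\tag{11}$$

Moreover,

$$\|Z'-U\|_1\le\sum_m\|y_m-u_m\|_1\le A/\lambda\le\theta A.\tag{12}$$

Next, take a field $z$ attaining $C(y_m)$, and set $z_m=z1_{\{|z|\le\lambda\tau_m\}}$. Then

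$$\|z_m\|_\infty\le\lambda\tau_m,\qquad H(z_m)+(\pi\otimes\nu)(z_m\ne u_m)\le C(y_m).$$

For the sequence $z=(z_m)$, it follows that

$$A(z-u)\le4\lambda^2B,\qquad\sum_m\|z_m-u_m\|_1\le2\lambda B,\qquad A(z)\le2A+8\lambda^2B.\tag{13}$$

In particular $\theta A(z)$ is negligible. We define

$$Y=\sum_mR_mz_m.$$

By Lemma 14,

$$\mathscr E(Y)-\mathscr E(U)\le\theta\mathscr E(U)+2\theta^{-1}\mathscr E(Y-U)\le7\theta A+14\theta^{-1}A(z-u).$$

With (11), (12) and (13), this shows that $\mathscr E(Y)-\mathscr E(Z)$ and $\|Z'-Y\|_1$ are negligible.

*Step 5. Energy of the trace.* Let $m\le l$, and let $T$ be one of the Markov operators $I$, $R_l$, $R_mR_l$. Give $\Omega^2$ the law $\pi(\omega)T(\omega,\omega')$. Both coordinates have law $\pi$, and they carry the same sample. Apply Lemma 10(a) to the field $z_m(\omega)z_l(\omega')$, with $t=M\lambda^2\tau_m\tau_l$. This yields

$$\tau_m^{-1}\big|\langle z_m^\circ,Tz_l^\circ\rangle-\langle z_m,Tz_l\rangle\big|\le\frac{\|z_l\|_2^2}{M\tau_l}+M\lambda^2\big(\tau_mH(z_m)+\tau_lH(z_l)\big).\tag{14}$$

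The case $m=l$, $T=I$ gives $A(z^\circ)\le2A(z)+2M\lambda^2B$.

Expand $\mathscr E(Y^\circ)-\mathscr E(Y)$ as a sum over pairs $(m,l)$. By Lemma 14, the pairs with $|m-l|\ge q$ contribute at most $7\theta(A(z^\circ)+A(z))$. For the other pairs, we use (14) and the identity

$$\mathscr LR_mR_l=\tau_m^{-1}(R_l-R_mR_l).$$

They contribute at most $4qA(z)/M+8qM\lambda^2B$. Hence $\mathscr E(Y^\circ)-\mathscr E(Y)$ is negligible.

*Step 6. Conclusion.* By Lemma 9, both $w_g(Y)$ and $w_\varepsilon(Y)$ are at most

$$\sum_m\Big(\frac{\|z_m\|_2^2}{\lambda\tau_m}+\lambda\tau_mH(z_m)\Big)\le\theta A(z)+\lambda B,$$

which is negligible. Taking $h=0$ shows that $w_\varepsilon(Z)\le b_n(\mathscr F)$. Since $w_\varepsilon(-Y)=w_\varepsilon(Y)$, Lemma 10(b) gives

$$\|(Z-Y)^\circ\|_1\le K\sigma+\|Z'-Y\|_1+2b_n(\mathscr F)+2w_\varepsilon(Y).$$

Insert these estimates in (9). As $L^2\ge1+\alpha$, we obtain

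$$\tfrac14ED_n(\mathscr F,L)\le2b_n(\mathscr F)+K\sigma-\alpha\mathscr E(Z)+K\theta A+K(\theta)B.$$

Choose $\beta$, depending only on $\theta$, so that $K(\theta)\le\theta\beta^2$. By (10), the last two terms then add up to at most $K_2\theta(\mathscr E(Z)+\beta\sigma)$, with $K_2$ universal. Now choose $\theta$ with $K_2\theta\le\alpha$. The terms containing $\mathscr E(Z)$ can be dropped, and we let $\sigma$ decrease to $\rho_n(\mathscr F)$. □

PROOF OF THEOREM 2. For every map $\Phi$, Jensen's inequality gives

$$E_\varepsilon\sup_f\sum_i\varepsilon_if(X_i)\le e(\Phi)+(\pi/2)^{1/2}g(\Phi).$$

This proves the lower bound.

For the upper bound, we can assume that $\mathscr F$ is finite and, after a translation, that it contains 0. Then $\bar b_n(\mathscr F)\le2b_n(\mathscr F)$. By symmetrization and by Jensen's inequality,

$$E\max_f\Big|\sum_i(f(X_i)-Pf)\Big|\le2\bar b_n(\mathscr F),\qquad n^{1/2}\max_f|Pf|\le K\bar b_n(\mathscr F).$$

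Apply Theorem B to $\{f-Pf;\ f\in\mathscr F\}$, and replace $\mathscr F_1$ by $\mathscr F_1+\{Pf;\ f\in\mathscr F\}$. Since $n\sup_{\mathscr F_2}P|f|\le E\sup_{\mathscr F_2}\sum_i|f(X_i)|$, we get $\rho_n(\mathscr F)\le Kb_n(\mathscr F)$. Proposition 8 gives the result. □

PROOF OF THEOREM 3. Take $S=\{1,\dots,n\}$ and $X_i=i$, and let $\mathscr F$ be a countable dense subset of $T$. Theorem C says that $\rho_n(\mathscr F)\le Kb_n(\mathscr F)$. Proposition 8 and Lemma 7 provide the map on $\mathscr F$, and it extends to $T$ by continuity. □

PROOF OF THEOREM 1. Markov's inequality shows that (III) implies (II).

Assume (II). Fix $\alpha$ and the corresponding $L$. On the event $\{\Delta_n(\mathscr F,L)\le\alpha n^{1/2}\}$, take an optimal map $\Phi$ and apply Lemma 6 to $\xi_f=L^{-1}n^{-1/2}\sum_ig_i\Phi_i(f)$. Comparing signs with Gaussian variables as above, we get

$$n^{-1/2}E_\varepsilon\sup_{f\in\mathscr F_\delta}\Big|\sum_i\varepsilon_if(X_i)\Big|\le2\alpha+KL\psi(\delta).$$

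The upper limit in $n$ of the probability in Lemma 4(b) is thus at most $\alpha+(2\alpha+KL\psi(\delta))/\eta$. Letting $\delta\to0$ and then $\alpha\to0$ proves (I).

Assume (I). Then $\mathscr F$ is pregaussian. We shall apply Theorem 2 to what is left of $\mathscr F$ after a conditional expectation has been subtracted.

Let $U$ be the conditional expectation on a finite partition, and let $(f_j)$ be a finite $\delta$-net of $\mathscr F$. Conditioning on the cells that contain the $X_i$ shows that $\bar b_n(U\mathscr F_\delta)\le\bar b_n(\mathscr F_\delta)$. Hence

$$\bar b_n((I-U)\mathscr F)\le2\bar b_n(\mathscr F_\delta)+n^{1/2}\sum_j\|f_j-Uf_j\|.$$

By Lemma 4(a), every finite partition therefore has refinements for which $\limsup_nn^{-1/2}\bar b_n((I-U)\mathscr F)$ is as small as we wish.

Fix $\alpha,\zeta>0$. Choose $\eta>0$ and an integer $r$, depending only on $\alpha$, such that

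$$(1+\eta)^2(1+2r^{-1/2})\le(1+\alpha)^2.$$

Starting from $\mathscr A_0=\{S\}$, choose successively finer finite partitions $\mathscr A_1,\dots,\mathscr A_r$, with cells of positive measure, whose conditional expectations $U_l$ satisfy

$$\operatorname{card}\mathscr A_{l-1}\cdot\limsup_nn^{-1/2}\bar b_n((I-U_l)\mathscr F)\le\zeta.\tag{15}$$

Let $\Psi_l$ attain $\Delta_n((I-U_l)\mathscr F,1+\eta)$. By Theorem 2, $\limsup_nn^{-1/2}Ee(\Psi_l)\le K(\alpha)\zeta$.

Let $\hat U_l$ be the operator on $\mathbb R^n$ that averages the coordinates over each group $\{i;\ X_i\in A\}$, $A\in\mathscr A_l$. It is an orthogonal projection, and it contracts $M_{n,1}$. Define

$$\Phi^l(f)=U_lf+(I-\hat U_{l-1})\Psi_l(f-U_lf),\qquad\Phi=\frac1r\sum_{l=1}^r\Phi^l.$$

We first estimate the error. With $h=f-U_lf$, we have $f-\Phi^l(f)=(I-\hat U_{l-1})(h-\Psi_l(h))+\hat U_{l-1}h$. Therefore

$$e(\Phi^l)\le2e(\Psi_l)+\sum_{A\in\mathscr A_{l-1}}\ \sup_{h\in(I-U_l)\mathscr F}\Big|\sum_i(1_Ah)(X_i)\Big|.\tag{16}$$

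The functions $1_Ah$ are centered. By symmetrization and contraction, each supremum in (16) has mean at most $2\bar b_n((I-U_l)\mathscr F)$. By (15), the right side of (16) has mean at most $K(\alpha)\zeta n^{1/2}$ for large $n$.

We now estimate the Lipschitz constant, on the event $\Xi_n$ that each cell $A$ of $\mathscr A_r$ contains at most $(1+\eta)^2nP(A)$ sample points. On this event, $M_{n,2}(u)\le(1+\eta)\|u\|$ for every $\mathscr A_r$-measurable function $u$. Let $v=f-f'$. Then

$$\Phi^l(f)-\Phi^l(f')=U_lv+y,$$

where $y$ is orthogonal to the trace of $U_{l-1}v$, and $M_{n,2}(y)\le(1+\eta)\|v-U_lv\|$. Hence

$$M_{n,2}(\Phi^l(f)-\Phi^l(f'))^2\le(1+\eta)^2\big(\|v\|^2+2\|v\|\,\|U_lv-U_{l-1}v\|\big).$$

The differences $U_lv-U_{l-1}v$ are orthogonal, so the average of their norms is at most $r^{-1/2}\|v\|$. By convexity, $\Phi$ is $(1+\alpha)$-Lipschitz on $\Xi_n$.

Outside $\Xi_n$ we use instead the map $f\mapsto\Psi_1(f-U_1f)$, which is $(1+\alpha)$-Lipschitz. Its error is at most $e(\Psi_1)+n\sup_f\|U_1f\|_\infty$. The supremum is finite because $\mathscr F$ is bounded in $L^2$, and $\Pr(\Xi_n^c)=O(1/n)$ by Chebyshev's inequality. Altogether,

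$$\limsup_nn^{-1/2}E\Delta_n(\mathscr F,1+\alpha)\le K(\alpha)\zeta.$$

Since $\zeta$ is arbitrary, (III) follows. □

**4. Examples.** Two functions suffice to show that the factor $1+\alpha$ in Theorem 1 is needed.

THEOREM 15. *Let $\mathscr F=\{0,1_A\}$, where $0<P(A)<1$. Then $n^{-1/2}\Delta_n(\mathscr F,1)$ does not tend to zero in probability.*

PROOF. Let $p=P(A)$, and let $\hat p$ be the proportion of sample points in $A$. For a 1-Lipschitz map $\Phi$, the vector $y=\Phi(1_A)-\Phi(0)$ satisfies $n^{-1}\sum_i1_A(X_i)y_i\le(p\hat p)^{1/2}$. Hence

$$2e(\Phi)/n\ge M_{n,1}(1_A-y)\ge\hat p-(p\hat p)^{1/2}\ge(\hat p-p)/2.$$

The claim follows from the central limit theorem for $\hat p$. □

THEOREM 16. *There is a countable, uniformly bounded Donsker class with the following property. For each $L>0$, each $n$ and each sample, every $L$-Lipschitz map $\Phi$ that is the restriction of an affine map satisfies*

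$$e(\Phi)\ge\tfrac14\,n\lceil4L^2n\rceil^{-1/4}.$$

PROOF. Let $(r_q)$ be independent symmetric signs on $S$. Let $\mathscr F$ consist of the finite sums $\sum a_qq^{-1/4}r_q$, with $a_q$ rational and $\sum|a_q|\le1$. The class $\{q^{-1/4}r_q\}$ is Donsker by criterion (15) of T. So is $\mathscr F$, which lies in its symmetric convex hull [van der Vaart and Wellner (1996), Section 2.10].

The linear part $T$ of $\Phi$ has norm at most $L$ on the span of the $r_q$, and rank at most $n$. Thus $\sum_qM_{n,2}(Tr_q)^2\le L^2n$, and some $q\le\lceil4L^2n\rceil$ satisfies $M_{n,2}(Tr_q)\le1/2$. For this $q$, we have $M_{n,1}(r_q-Tr_q)\ge1/2$. Comparing the errors at $0$ and at $q^{-1/4}r_q$ gives $2e(\Phi)\ge nq^{-1/4}/2$. □

Call $\Phi$ *nonrandom* if $\Phi_i(f)=\varphi_f(X_i)$, where the functions $\varphi_f$ may depend on $n$ but not on the sample. The decompositions of Theorems A and B are of this kind.

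THEOREM 17. *There are a countable Donsker class of indicator functions and a sequence $n_m\to\infty$ with the following property. For each $L$ and any nonrandom maps $\Phi^m$ at sample size $n_m$,*

$$\Pr\{\Phi^m\text{ is }L\text{-Lipschitz and }e(\Phi^m)\le n_m^{1/2}\}\to0.$$

PROOF. For $m\ge2$, set

$$k_m=2^{m^7},\qquad p_m=m^{-4}k_m^{-2},\qquad n_m=m^9k_m^2,$$

so that $n_mp_m=m^5$. Let $S$ consist of disjoint sets $S_m$, each made of $k_m$ points of mass $p_m$, and of one point carrying the remaining mass. Let $\mathscr F$ be the class of indicators of finite sets. Since $\sum_xP(\{x\})^{1/2}<\infty$, it is a Donsker class [Durst and Dudley (1981)].

Fix $m$, and let $N_x$ be the number of occurrences of $x$ in a sample of size $n_m$. Write $\varphi_B$ for the function that $\Phi^m$ attaches to $1_B$. For $x\in S_m$, let $\theta_x$ be the average, over all $B\subset S_m$, of

$$\varphi_{B\cup\{x\}}(x)-\varphi_{B\setminus\{x\}}(x).$$

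These numbers are not random. Averaging the error over $B$ gives

$$e(\Phi^m)\ge\tfrac12\sum_{x\in S_m}N_x|1-\theta_x|.\tag{17}$$

If $\Phi^m$ is $L$-Lipschitz, the pairs of sets that differ only at $x$ give

$$N_x\theta_x^2\le L^2m^5.\tag{18}$$

Suppose first that $\theta_x\le1/2$ for at least half of the points of $S_m$. By Chebyshev's inequality, with probability tending to one, these points receive at least $m^5k_m/4$ observations. Then (17) gives $e(\Phi^m)\ge(mn_m)^{1/2}/16$, which exceeds $n_m^{1/2}$ for large $m$.

Otherwise, $\theta_x>1/2$ on a set $J$ of at least $k_m/2$ points. For $m>4L^2$, (18) forces $N_x<m^6$ for all $x\in J$. The bound $\binom nj\ge(n/j)^j$ shows that $\Pr(N_x=m^6)\ge m^{-m^6}e^{-2m^5}$. The inequality of Mallows (1968) for multinomial counts now gives

$$\Pr\{N_x<m^6\text{ for all }x\in J\}\le\prod_{x\in J}\Pr(N_x<m^6)\le\exp\big(-\tfrac12k_mm^{-m^6}e^{-2m^5}\big),$$

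and the right side tends to zero. □

## REFERENCES

BALL, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2** 137–172.

BEDNORZ, W. and LATAŁA, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* (2) **180** 1167–1203.

BEDNORZ, W. and MARTYNEK, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* **50** 397–417.

BEDNORZ, W., MARTYNEK, R. and MELLER, R. (2026). A short proof of the Bernoulli decomposition theorem. arXiv:2609.21476.

DURST, M. and DUDLEY, R. M. (1981). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probab. Math. Statist.* **1** 109–115.

GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

LIU, J. and ZADIK, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

MALLOWS, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* **55** 422–424.

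MENDELSON, S. (2010). Empirical processes with a bounded $\psi_1$ diameter. *Geom. Funct. Anal.* **20** 988–1027.

TALAGRAND, M. (1987a). Donsker classes and random geometry. *Ann. Probab.* **15** 1327–1338.

TALAGRAND, M. (1987b). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Springer, Cham.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
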